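# Strip algorithms for unconstrained two-dimensional knapsack problems need quasi-polynomially many sub-plates

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Fayard and Zissimopoulos for the unconstrained two-dimensional guillotine knapsack problem makes at most one cut in the plate and fills each sub-plate with horizontal or vertical strips. We ask how many such cuts are needed to come within a factor $1-\varepsilon$ of the optimum. We construct instances, with profits equal to areas and a solution without waste, that need $2^{\Omega(\log^2(1/\varepsilon))}$ cuts. Thus no number of sub-plates polynomial in $1/\varepsilon$ is sufficient. Among such instances with integer lengths at most $1/\varepsilon$, the bound is tight up to the constant in the exponent. For arbitrary dimensions, we show that $2^{O(\log^5(1/\varepsilon))}$ cuts suffice when profits are areas, and $2^{O(\log^6(1/\varepsilon))}$ for arbitrary nonnegative profits.

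*Keywords:* Two-dimensional knapsack; Guillotine cuts; Strips; Lower bounds; Approximation algorithms

## 1. Introduction

When a two-dimensional cutting stock problem is solved by column generation [8], each new column is a most profitable way of cutting one plate into pieces available in unlimited numbers. This subproblem is solved many times, so it is often restricted to patterns of a simple form.

Fayard and Zissimopoulos [5] observed that optimal patterns usually consist of a few sub-plates filled with parallel strips. Their Best Strips Cutting algorithm (BSC) makes one cut and fills both sides by one-dimensional knapsacks. Its *0-cut phase* fills the undivided plate, and they give the guarantee $4/9$ for it when profits are areas. Richer patterns built from strips and blocks have since been used as heuristics; see for example [3].

The natural way to improve BSC is to allow $c$ cuts instead of one. Let $\rho(c)$ be the worst-case ratio between the best pattern so obtained and the best guillotine pattern, with profits equal to areas. No algorithm that returns such patterns can guarantee more than $\rho(c)$, whatever its running time. We prove that, for large $c$,

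$$2^{-9\sqrt{\log c}-30}\;\le\;1-\rho(c)\;\le\;2^{-\Omega((\log c)^{1/5})}.$$

The ratio therefore tends to 1, but more slowly than $1-c^{-\gamma}$ for every $\gamma>0$. The lower bound on the loss is our main result. It persists if each sub-plate may hold any pattern with a bounded number of stages.

The closest earlier results concern the version in which each piece is available once. There, a bounded number of rectangular containers cannot give an approximation factor better than 2 [7]. Neither can a bounded number of guillotine stages, although boxes together with L-shaped regions give near-optimal guillotine patterns [10]. With rotations and general profits, containers meet a barrier at $3/2$ [9]. Our upper bounds show that no such constant barrier exists when pieces may be repeated. A lower bound must then survive the repetition of any good part of a pattern, which is the main difficulty. For bin and strip packing, the power of a bounded number of stages is studied in [1,2,11]. Those results do not count sub-plates, since one stage may contain many cuts.

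We use several known ideas. Staircases of alternating cuts appear in the examples of [10], and the forced alternation below was suggested by Tartar's configuration for separately convex functions [12]. The upper bounds use shifting [6], applied to staircases much as in [10], and the exchange of subsets with equal sums [4].

Section 2 gives the definitions. Section 3 describes the instances and Section 4 proves the lower bound. Section 5 proves the upper bounds.

## 2. The problem and the $c$-cut patterns

An instance consists of a plate of length $L$ and height $H$, and finitely many pieces $(l_i,h_i)$ that fit in it, with profits $\pi_i\ge0$. Pieces have fixed orientation and may be repeated freely. The *value* of a pattern is its total profit, and $V^*$ is the largest value of a guillotine pattern. Logarithms are to base 2.

A guillotine pattern is described by a binary *cutting tree*. Its nodes are rectangles, each internal node is divided by one cut, and each leaf is a piece or waste. For a node $N$ we write $l(N)$ for its length, $h(N)$ for its height and $J(N)$ for its projection on the vertical axis. When we pass from a node to one child, we say that the other child is *detached*.

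A pattern has at most $k$ *stages* if, along every branch, the cuts with pieces on both sides change direction at most $k-1$ times. A *strips pattern* has at most two stages. It consists of parallel strips, each holding a row of pieces that may be trimmed.

A *$c$-cut pattern* is a dissection of the plate by at most $c$ guillotine cuts, with a strips pattern in each sub-plate. The 0-cut phase returns a 0-cut pattern, and BSC returns a 1-cut pattern.

## 3. The instances

### 3.1. The pieces

Fix integers $D\ge1$ and $r\ge2$, and put $w=60r2^D+1$ and $q=16r^2+3r$. For $0\le j\le D$ let

$$L_j=2^j5^{D-j}w,\qquad H_j=(4r)^jq^{D-j}.$$

The plate is $(L,H)=(L_0,H_0)$. For $0\le j<D$ let

$$t_j=2^{D+1+j},\qquad u_j=H_j/q,\qquad \alpha_j=4ru_j=H_{j+1},\qquad \beta_j=(4r+1)u_j .$$

Then $H_j=r\alpha_j+3r\beta_j$. The pieces of *level* $j<D$ are the following.

| Kind | Length | Height | Range |
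|---|---|---|---|
| A | $L_j-L_{j+1}-it_j$ | $\alpha_j$ | $0\le i<2r$, $i$ even |
| B | $L_j-it_j$ | $\beta_j$ | $0\le i<2r$, $i$ odd |
| thin | $t_j$ | $a\alpha_j+b\beta_j$ | $0\le a<r$, $b-a\in\{2r,2r+1\}$ |

We call $i$ the *index* of the piece. Level $D$ has the single piece $(L_D,H_D)$, regarded as a B-piece. The A- and B-pieces are called *long*. Every profit is the area of the piece.

Put $\sigma_j=2r(t_0+\dots+t_{j-1})$ and $\sigma=\sigma_D$. Since $\sigma<r4^{D+1}$, we have $L_j>15\sigma$ for all $j$. We shall use three properties.

**(P1)** A long piece of level $j$ has length at least $\frac35L_j-\sigma$. This exceeds both $\frac12(L_j+\sigma)$ and $2\sigma$. A long piece of level less than $j$ has length greater than $L_j+\sigma$.

**(P2)** The number $L_j$ and the lengths of the long pieces of level $j$ are odd multiples of $2^j$. Thin lengths are multiples of $2^{D+1}$.

**(P3)** A number $a\alpha_j+b\beta_j\le H_j$, with integers $a,b\ge0$, determines $a$ and $b$. Indeed, it determines $b$ modulo $4r$, and $b\le H_j/\beta_j<4r$.

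### 3.2. A pattern without waste

**Lemma 1.** *Each rectangle $(L_j,H_j)$ has a guillotine pattern without waste. In particular $V^*=LH$.*

**Proof.** We use downward induction, the case $j=D$ being trivial. Write the remaining height as $a\alpha_j+b\beta_j$, starting from $(a,b)=(r,3r)$. For $i=0,\dots,2r-2$ the remaining length is $L_j-it_j$, and we proceed as follows.

- If $i$ is even, cut a horizontal band of height $\alpha_j$. It holds the A-piece of index $i$ and a copy of $(L_{j+1},H_{j+1})$.
- If $i$ is odd, cut the B-piece of index $i$ as a horizontal band.
- In both cases, then cut a thin piece of the full remaining height. It exists because $a<r$ and $b-a$ is now $2r+1$ or $2r$.

At the end $(a,b)=(0,2r+1)$, and the remainder is a stack of B-pieces of index $2r-1$. □

Each level thus creates $r$ copies of the next one. We show that a pattern with little waste cannot merge these copies.

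## 4. The lower bound

Fix any guillotine pattern of the instance and its cutting tree.

### 4.1. Full lines

A horizontal line is *full* if it contains no horizontal edge of a node and is entirely covered by pieces. Let $Z\subset[0,H]$ be the set of ordinates of the other lines, and $|Z|$ its measure. Since all piece lengths and $L$ are integers, the waste is at least $|Z|$.

**Lemma 2.** *For some $k\le D$, the long pieces on a given full line are one A-piece of each level $0,\dots,k-1$ and one B-piece of level $k$.*

**Proof.** Suppose that A-pieces of levels $0,\dots,j-1$ have been found on the line. The other pieces have total length $L_j+s$, where $0\le s\le\sigma_j$ and $2^{D+1}$ divides $s$. By (P1), none of them is a long piece of level less than $j$. By (P2), one of them is a long piece of level $j$. If it is an A-piece, we continue with $j+1$. If it is a B-piece, the length left is at most $\sigma$, which is too small for another long piece. □

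### 4.2. Cells

A node $N$ is a *$j$-cell* if:

1. $l(N)\le L_j+\sigma_j$;
2. $|J(N)\setminus Z|\le H_j\le h(N)$;
3. every full line crossing $N$ meets a long piece of level $j$ inside $N$.

For $j<D$, the cell is *clean* if $|J(N)\cap Z|<u_j$. The plate is a 0-cell.

**Lemma 3.** *Let $N$ be a clean $j$-cell, $j<D$.*

(i) *Some branch starting at $N$ contains $2r$ cuts, alternately horizontal and vertical, each with pieces on both sides.*

(ii) *$N$ contains $r$ $(j+1)$-cells with disjoint projections.*

**Proof.** We omit the subscript $j$ from $t,u,\alpha,\beta$. In this proof, "A-piece" and "B-piece" refer to level $j$ unless another level is stated.

We have $h(N)<H_j+u<4r\beta$. Hence a thin piece of level $j$ has height greater than $h(N)/2$. No piece of a smaller level fits in $N$: the long ones are too long by (P1), and the thin ones have height greater than $2rH_j$. Every node in $N$ of height at least $u$ is crossed by a full line.

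*Step 1. Counting A- and B-pieces.* Call a node in $N$ *main* if it contains an A- or B-piece. By (P1), all main nodes cross the vertical midline of $N$. Consequently, two main nodes are nested or have disjoint projections. Also, a full line crossing a main node $M$ meets its A- or B-piece inside $M$. If $M$ contains $a$ A-pieces and $b$ B-pieces, it follows that

$$|J(M)\setminus Z|\le a\alpha+b\beta\le h(M).\tag{1}$$

The two ends of (1) differ by less than $u$, so at most one multiple of $u$ lies between them. By condition 2 and (P3), the node $N$ has $(a,b)=(r,3r)$.

*Step 2. Parity.* Call a main node $M$ *broad* if $l(M)\ge L_j-\sigma$. Every node containing a B-piece is broad.

Consider a full line crossing a broad node $M$. Its A-pieces of levels less than $j$ lie outside $M$ and have total length at least $L-L_j-\sigma$. They leave at most $2\sigma$ outside $M$. Hence *all its long pieces of level at least $j$ lie in $M$*.

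Let $i$ be the index of the line's A- or B-piece, and let $\nu$ be the number of thin pieces of level $j$ that it meets in $M$. Since $2t$ divides $t_k$ for $k>j$, Lemma 2 gives

$$l(M)\equiv L_j+(\nu-i)t \pmod{2t}.$$

Call $M$ *even* or *odd* according to the parity of $(l(M)-L_j)/t$. We obtain:

($*$) *If a broad node has no thin piece of level $j$, then it has no B-piece when it is even, and no A-piece when it is odd.*

*Step 3. A chain of nodes.* Consider the main nodes that contain a thin piece of level $j$. By ($*$), $N$ is one of them. Their heights exceed $h(N)/2$, so they form a chain $N=M_0\supset\dots\supset M_k$, each a child of the preceding one. Each contains a B-piece, since otherwise (1) would bound its height by $r\alpha+u<2r\beta$. So each is broad.

A child of $M_k$ containing a thin piece of level $j$ is not main, but it is crossed by a full line. That line meets an A- or B-piece in the other child, so the cut is vertical. Call the other child $M_{k+1}$. It contains all the A- and B-pieces of $M_k$ and no thin piece of level $j$. By ($*$), it is odd and has $a=0$.

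A horizontal cut along the chain preserves parity. By ($*$), it detaches no B-piece from an even node and no A-piece from an odd node. A vertical cut preserves $(a,b)$.

*Step 4. Changes of parity.* Suppose the parity changes from $M_s$ to $M_{s+1}$. The detached node $S$ has length an odd multiple of $t$. This length is at most $2\sigma$, so $S$ contains only thin pieces. Any node in $S$ that is crossed by a full line therefore has length divisible by $t$. If the quotient is odd, the node contains a thin piece of level $j$.

Descend from $S$, keeping the quotient odd. At a vertical cut, choose the child with odd quotient. At a horizontal cut, only one child is crossed by full lines, because two thin pieces of level $j$ cannot lie one above the other in $N$; choose that child. We arrive at a thin piece of level $j$ that meets every full line crossing $M_s$.

Its height is a multiple of $u$ lying between the two ends of (1) for $M_s$. By (P3), the counts of $M_s$, and hence those of $M_{s+1}$, satisfy

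$$b-a\in\{2r,2r+1\}.\tag{2}$$

*Step 5. Proof of* (i). Relation (2) also holds at $M_0$. Since $M_{k+1}$ is odd, every maximal run of even nodes in the chain is followed by a change of parity. So (2) holds at both ends of the run. Within the run $b$ is constant, and therefore at most one A-piece is detached.

All $r$ A-pieces are eventually detached. This happens in $r$ different runs, each time by a horizontal cut. Each of these runs is followed by a vertical cut that detaches a thin piece. This proves (i).

*Step 6. Proof of* (ii). Let $N'$ be one of the $r$ detached nodes containing an A-piece, and call that piece $P$. The node $N'$ is broad and contains no other long piece of level $j$. The full lines crossing $N'$ are thus exactly those crossing $P$. By Lemma 2 and Step 2, each of them meets a long piece of level $j+1$ inside $N'$.

Descend from $N'$ to $P$. Nodes detached by horizontal cuts miss these lines. Nodes detached by vertical cuts have total length

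$$l(N')-l(P)\le L_{j+1}+\sigma_{j+1}.$$

By (P1), only one of them, say $S$, contains long pieces of level $j+1$. Since $J(P)\subset J(S)\subset J(N')$ and $h(P)=H_{j+1}$, the node $S$ is a $(j+1)$-cell. The $r$ nodes $N'$ have disjoint projections, which proves (ii). □

### 4.3. The number of cuts

**Theorem 1.** *In the instance of Section 3, every $c$-cut pattern with $c<r^D/2$ has value less than*

$$\left(1-\frac1{549\,r^3\,50^D}\right)V^*.$$

*This remains true if each sub-plate may hold any pattern with at most $r$ stages.*

**Proof.** Suppose that $|Z|\le H/(9r^25^D)$. Starting from the plate, apply Lemma 3(ii) to every clean cell obtained. Let $n_j$ be the number of clean $j$-cells so produced. Cells of one level have disjoint projections, so at most $|Z|/u_j$ of them fail to be clean. Hence $n_0\ge1-|Z|/u_0$ and $n_j\ge rn_{j-1}-|Z|/u_j$.

We have $r^ju_j=u_0(4r^2/q)^j\ge5^{-j}u_0$ and $u_0\ge H/(18r^2)$. Therefore

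$$\frac{n_{D-1}}{r^{D-1}}\ge1-|Z|\sum_{j<D}\frac1{r^ju_j}\ge1-|Z|\,\frac{18r^25^D}{4H}\ge\frac12 .$$

Each of these disjoint cells contains the $2r$ alternating cuts of Lemma 3(i). Once a branch enters a sub-plate it stays there, so at most $r$ of these cuts are made inside a sub-plate. The others belong to the dissection. This gives $c\ge rn_{D-1}\ge r^D/2$, a contradiction.

The waste thus exceeds $H/(9r^25^D)$. We conclude by Lemma 1 and the bound $L\le61r10^D$. □

**Corollary 1.** *For every $c\ge1$,*

$$\rho(c)\le1-2^{-9\sqrt{\log c}-30}.$$

*Moreover, as $\varepsilon\to0$, the ratio $1-\varepsilon$ requires $2^{\Omega(\log^2(1/\varepsilon))}$ cuts on some instances with profits equal to areas, integer dimensions, $L\le1/\varepsilon$ and a pattern without waste.*

**Proof.** Take $r=4^D$. Every pattern with fewer than $2^{2D^2-1}$ cuts then has relative loss greater than $1/(549\cdot3200^D)$.

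For the first claim, choose the least $D\ge1$ with $2^{2D^2-1}>c$. Then $D\le1.71+\sqrt{(\log c)/2}$, and $\log(549\cdot3200^D)\le30+9\sqrt{\log c}$.

For the second, choose the largest $D$ with $549\cdot3200^D\le1/\varepsilon$, and note that $L\le61\cdot40^D$. □

## 5. Performance bounds for $c$-cut patterns

We now show that a quasi-polynomial number of cuts always suffices. Scale the profits so that the largest density $\pi_i/(l_ih_i)$ is 1. The value of a pattern is then at most its area. An array of copies of any piece can cover at least a quarter of any rectangle in which the piece fits. In particular, $V^*\ge LH/4$.

### 5.1. Three preliminary lemmas

**Lemma 4.** *Suppose a pattern has length $x$, height at most $y_0$ and value $v$ per unit height. Then any rectangle $(x,y)$ has a pattern of vertical strips with value at least $v(y-y_0)$.*

**Proof.** By averaging, some horizontal line meets pieces with $\sum\pi_i/h_i\ge v$. Replace each by a column of $\lfloor y/h_i\rfloor$ copies. □

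In the next lemma, to *replace* a set of items means to find a multiset of items with the same total value and no greater total length.

**Lemma 5.** *Let items $1,\dots,m$ have positive real lengths $a_i$ and nonnegative integer values $p_i$, with $\sum p_i\le M$ and $M\ge2$. Let them be divided, in order, into $n$ possibly empty classes, where*

$$n\ge16\log(M+1)(1+\ln M)+2.$$

*Then for some $f<n$ one of the following holds.*

(a) *The items of classes $\ge f$ can be replaced using only items of classes $\ge f+1$.*

(b) *For some item $i$ of class $f$, the items $i,\dots,m$ can be replaced using only $i$ and items of classes $\ge f+2$.*

**Proof.** Discard the items of value zero; at most $M$ items remain. Scan them from last to first. Put item $i$ into the first of the groups $G_1,G_2,\dots$ for which $p_i$ is not a combination, with coefficients in $\{-1,0,1\}$, of the values already in the group. Let $\tau_i$ be the number of this group.

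The subsets of a group have distinct sums, so each group has at most $\log(M+1)$ members. Hence $\sum_i1/\tau_i\le\log(M+1)(1+\ln M)$. There are therefore two consecutive classes $f,f+1$ whose union $W$ satisfies $\sum_{i\in W}1/\tau_i\le1/8$. In particular, for each $s$, at most $s/8$ items of $W$ have $\tau_i\le s$.

Call $G_s$ *available* to $i\in W$ if $\tau_i/2<s\le\tau_i$ and $G_s$ is disjoint from $W$. Then $s<\tau_i$, so $G_s$ expresses $p_i$ as a signed sum of values of items of classes $\ge f+2$. Fix one such expression. Its *cost* is the corresponding signed sum of lengths minus $a_i$.

Using the expression we can delete $i$, changing the total length by the cost. Using its negative we can add a copy of $i$, changing the length by minus the cost. Both operations preserve the total value. If each group is used at most once, the multiplicities in classes $\ge f+2$ stay nonnegative.

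Assign to each $i\in W$ in turn its cheapest available group not yet assigned, and let $e_i$ be the cost. At least $\tau_i/2-\tau_i/8$ groups are available to $i$. They can be assigned only to items $k$ with $\tau_k<2\tau_i$, and $W$ has at most $\tau_i/4$ such items. So the assignment is possible. At the end, at least $\tau_i/8$ groups available to $i$ are unassigned, each of cost at least $e_i$.

If no $e_i$ is positive, delete all of $W$ to obtain (a). Otherwise let $i$ maximize $e_i\tau_i$, with maximum $\mu>0$. Deleting any subset of $W$ adds at most $\sum_{k\in W}\mu/\tau_k\le\mu/8$ to the length. Adding copies of $i$ through its unassigned groups saves at least $\mu/8$.

If $i$ is in class $f+1$, add these copies and delete class $f$, which gives (a). If $i$ is in class $f$, add them and delete the items of $W$ after $i$, which gives (b). □

**Lemma 6.** *If $X_0,\dots,X_T$ is a nonnegative martingale with $X_0$ constant, then*

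$$\mathbb E\sqrt{X_T-\min_sX_s}\le0.9\sqrt{X_0}.$$

**Proof.** The case $X_0=0$ is trivial, so assume $X_0=1$. Stop when the martingale is first at most $1/2$, or at time $T$, and let $z$ be the stopped value. If $z\le1/2$, the conditional expectation of the square root is at most $\sqrt z$, by concavity. Otherwise the square root is at most $\sqrt{z-1/2}$. In their respective ranges, both bounds are at most $0.53+0.36z$. Finally, $\mathbb Ez=1$. □

### 5.2. Halving the length

A *block* is a rectangular array of copies of one guillotine pattern, called its *motif*. A *layout* is a guillotine dissection in which each sub-plate holds a strips pattern or a block.

**Lemma 7.** *Let $0<\eta\le1/2$. Any guillotine pattern of a rectangle $(X,Y)$ can be replaced by a layout with $2^{O(\log^4(1/\eta))}$ cuts, losing at most $\eta XY$ in value, whose motifs all have length at most $X/2$.*

**Proof.** Scale so that $X=Y=1$. Put $\theta=\eta^2/C$, where $C$ is a large constant. We shall choose $n=O(\log^2(1/\theta))$ and $T=O(\log(1/\theta))$.

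A node is *wide* if its length exceeds $1/2$. A child of a wide node that is not wide is a *slab*. Slabs are never subdivided in this proof. Wide nodes that are not nested have disjoint projections.

*Step 1. Bounding the branching.* Let $R$ be a wide node of height $y$. The *phase* with *root* $R$ is the subtree formed by $R$ and its wide descendants of height greater than $\theta y$. It has fewer than $1/\theta$ leaves, so it splits into fewer than $2/\theta$ paths without branching. Each cut along such a path detaches a slab or a *band*, that is, a wide node of height at most $\theta y$.

We simplify each path. Call a slab *slim* if its length is at most $\theta^2$. Delete the first slim slabs until the deleted length reaches $\theta^2$, or none is left. This loses at most $2\theta^2y$.

Divide the remaining slim slabs, in order, into $O(\theta^{-2})$ groups of total length at most $\theta^2$. Detach each group as a single slab, at the time when its first member was detached. The height available then is sufficient. The length removed ahead of time never exceeds $\theta^2$, and the deletions have paid for it, so all other parts still fit. Any surplus length is waste.

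The path now has $O(\theta^{-2})$ vertical cuts, and hence $O(\theta^{-2})$ runs of consecutive bands. In each run, gather the bands of height at most $\theta^4y$ into one sub-plate. Refill it by Lemma 4, using the band with the greatest value per unit height. This loses at most $\theta^4y$.

The whole phase now has $O(\theta^{-4})$ cuts and has lost $O(\theta y)$. Its remaining bands, including the two children of any leaf of the phase that is cut horizontally, become roots of the next generation. There are $O(\theta^{-4})$ of them.

Start from the whole rectangle and process $nT$ generations. The total loss is $O(nT\theta)$ and the number of cuts is $\theta^{-O(nT)}$. From now on we work in the resulting tree of wide nodes. Its leaves are pieces, waste, strips patterns, nodes cut into two slabs, and roots of generation $nT+1$.

*Step 2. Reducible nodes.* For a node or slab $N$, let $v(N)$ be its value per unit height. For a wide node put

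$$\Phi(N)=v(N)+\sum v(S),$$

where the sum is over the slabs detached on the way to $N$. Let $\Psi(N)$ be the maximum of $\Phi$ over $N$ and its descendants. Both quantities lie in $[0,1]$.

Call $N$ *reducible* if it can be refilled, with value at least $(v(N)-3\theta)h(N)$, by a possibly empty row of copies of one slab beside a pattern of vertical strips.

We claim that if a path leads from a root $R$ through $n$ phases to a root $R'$, and no node of the path before $R'$ is reducible, then

$$\Psi(R')<\max_{N\text{ on the path}}\Phi(N)-\theta.\tag{3}$$

Apply Lemma 5 to the slabs $S_i$ detached along the path, with phases as classes. Let $m=O(n\theta^{-4})$ be an upper bound on their number, and put $p_i=\lfloor mv(S_i)/\theta\rfloor$. We may take $M=m/\theta$, so a suitable $n=O(\log^2(1/\theta))$ satisfies the hypothesis. In case (a), let $N$ be the root of phase $f$. In case (b), let $N$ be the node from which $S_i$ is detached.

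Choose $E$ in the subtree of $R'$ with $\Phi(E)=\Psi(R')$. The node $E$ and the slabs detached between $N$ and $E$ have total length at most $l(N)$. Their values per unit height sum to

$$z=\Psi(R')-\Phi(N)+v(N)\le1.$$

Make the replacement given by Lemma 5, keeping $E$ and the slabs detached below $R'$. The length does not increase, and rounding reduces the sum by at most $\theta$.

Apart from the copies of $S_i$ in case (b), which have height $h(N)$, every part now used has height at most $\theta h(N)$. In case (a) this follows from the definition of a phase. In case (b) it follows because $N$ is taller than the root of phase $f+1$.

Turn all these low parts into vertical strips by Lemma 4. This refills $N$ in the permitted form, with value per unit height at least $z-2\theta$. As $N$ is not reducible, $z-2\theta<v(N)-3\theta$. This proves (3).

*Step 3. Few lines remain.* Follow a random path from the top of the tree. At a horizontal cut, choose a child with probability proportional to its height. At a vertical cut, choose the wide child. A node $N$ is reached with probability $h(N)$, and $\Phi$ is a martingale along the path.

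Let $R_s$ be the root of generation $sn+1$ on the path. Let $\mathcal E_s$ be the event that the path reaches such a root without first meeting a reducible node. On this event put $\Gamma_s=\Psi(R_s)-\Phi(R_s)$.

Given $R_s$, the quantity $\Psi(R_s)-\Phi$ is a nonnegative martingale starting at $\Gamma_s$. Stop it at $R_{s+1}$ or at a leaf. On $\mathcal E_{s+1}$, inequality (3) says that its final value minus its minimum exceeds $\Gamma_{s+1}+\theta$. By Lemma 6,

$$\mathbb E\big[\sqrt{\Gamma_{s+1}+\theta}\,;\mathcal E_{s+1}\big]\le0.9\;\mathbb E\big[\sqrt{\Gamma_s+\theta}\,;\mathcal E_s\big].$$

Thus $\Pr(\mathcal E_T)\le0.9^T\sqrt{2/\theta}$, which is at most $\theta$ for a suitable $T=O(\log(1/\theta))$.

Refill every reducible node that has no reducible ancestor, losing at most $3\theta$ in total. Empty the remaining roots of generation $nT+1$, losing at most $\theta$. The result is a layout whose motifs are slabs. It has $\theta^{-O(nT)}=2^{O(\log^4(1/\eta))}$ cuts, and the total loss is $O(nT\theta)\le\eta$. □

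### 5.3. Arbitrary instances

**Theorem 2.** *For $0<\varepsilon\le1/2$, every instance has a $c$-cut pattern of value at least $(1-\varepsilon)V^*$, where*

(i) *$c=2^{O(\log^5(1/\varepsilon))}$ if profits are areas;*

(ii) *$c=2^{O(\log^6(1/\varepsilon))}$ for arbitrary nonnegative profits.*

**Proof.** Lemma 7 can be applied to the motif of a block at a cost independent of the number of copies. Indeed, for a $p\times p'$ array, stretch the dissection of the motif by the factors $p$ and $p'$. Give each sub-plate $p\times p'$ copies of its former content. An array of copies of a strips pattern is a strips pattern, and an array of copies of a block can be packed as a block.

Starting from a pattern of $(X,Y)$, apply Lemma 7 to all motifs $k$ times, and then $k$ times with the axes exchanged. We obtain a layout with $2^{O(k\log^4(1/\eta))}$ cuts and loss at most $2k\eta XY$. Its motifs fit in $(2^{-k}X,2^{-k}Y)$. Call this operation a *round*.

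(i) Apply one round to an optimal pattern, with $k=\lceil\log(2/\varepsilon)\rceil$ and $\eta=\varepsilon/(8k)$. The loss is at most $\varepsilon LH/4\le\varepsilon V^*$. If all motifs are empty, we are done. Otherwise some piece fits in $(\varepsilon L/2,\varepsilon H/2)$. Its copies alone give a 0-cut pattern covering at least $(1-\varepsilon)LH$.

(ii) Suppose that after a round the copies of the motifs cover more than $\frac34XY$. Let $d'$ be the greatest density of a piece in the layout. Let $d\le d'$ be the greatest density of a piece in the motifs, or zero if they are empty. The layout has value at most $\frac14(d'+3d)XY$.

In this case we replace the whole layout. Place an array of a piece of density $d'$ in a corner, covering at least $XY/4$. Fill the two remaining rectangles with a piece of density $d$ taken from a motif, if there is one. This is a 2-cut pattern of value at least $\big(\frac14(d'+3d)-2^{2-k}\big)XY$, and it has no motifs.

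At an extra loss of at most $2^{2-k}XY$, we may therefore assume that each round leaves motifs covering at most three quarters of the rectangle. Perform $s$ rounds, each on all current motifs, and then empty the remaining blocks. The loss is at most

$$\big(s(2k\eta+2^{2-k})+(3/4)^s\big)LH.$$

This is at most $\varepsilon LH/4$ for suitable $s,k=O(\log(1/\varepsilon))$ and $\eta=\varepsilon/(24ks)$. The number of cuts is $2^{O(sk\log^4(1/\eta))}$. □

Part (i) gives the upper bound on $1-\rho(c)$ stated in the introduction.

### 5.4. Plates that can be cut without waste

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Suppose that profits are areas, all lengths are integers, $L\ge2$, and some guillotine pattern has no waste. Then $(L/\varepsilon)^{O(\log L)}$ cuts suffice to reach $(1-\varepsilon)V^*$.*

**Proof.** Start from a pattern without waste. The length of each node is a sum of lengths of pieces in it. Put $n=\lfloor\log L\rfloor+1$ and $\theta=\varepsilon/(2n)$. We process a root of dimensions $(x,y)$ as follows, beginning with the plate.

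If $x$ is a sum of lengths of pieces of height at most $\theta y$, fill the root with vertical strips of these pieces and stop. The loss is at most $\theta xy$.

Otherwise, consider the subtree of all its descendants of height greater than $\theta y$, including the root. Its leaves have area greater than $\theta y$, so it splits into fewer than $2L/\theta$ paths without branching. A vertical cut always causes branching, so each path is a single run of bands.

In each run, gather the bands of height at most $\theta^2y/L$ and apply Lemma 4. The total loss is at most $2\theta xy$. The other bands have area greater than $\theta^2y/L$, so there are fewer than $L^2/\theta^2$ of them. They become new roots. We have used $O(L^2/\theta^2)$ cuts.

We claim that there are at most $n$ generations. Suppose that $R_1,\dots,R_{n+1}$ are successive roots, with lengths $x_1\ge\dots\ge x_{n+1}$, and put $d_f=x_f-x_{f+1}$. As $2^n>L$, two subsets of the $d_f$ have equal sums. Hence, for some $f$, we have $d_f=\sum_{k>f}e_kd_k$ with $e_k\in\{-1,0,1\}$. It follows that

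$$x_f=x_{n+1}+\sum_{k>f}(1+e_k)d_k .$$

Each term on the right is a sum of lengths of pieces inside $R_{f+1}$. These pieces have height at most $\theta h(R_f)$, so the process would have stopped at $R_f$.

The total loss is therefore at most $2n\theta LH=\varepsilon V^*$, and the number of cuts is $(L/\theta)^{O(n)}$. □

**Corollary 2.** *Among the instances of Theorem 3 with $L\le1/\varepsilon$, the number of cuts needed in the worst case for the ratio $1-\varepsilon$ is $2^{\Theta(\log^2(1/\varepsilon))}$ as $\varepsilon\to0$.*

**Proof.** Combine Theorem 3 with Corollary 1. □

## 6. Conclusions

Dividing the plate into more sub-plates brings the approach of [5] arbitrarily close to the optimum, for any nonnegative profits. In the worst case, however, the number of sub-plates must grow faster than every power of $1/\varepsilon$. This holds even for plates that can be cut without waste, and even if strips are replaced by patterns with any fixed number of stages.

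These results are asymptotic, and they do not determine $\rho(0)$ or $\rho(1)$. The exponent 2 of the logarithm is exact for the class of Corollary 2. For unrestricted dimensions we have only placed it between 2 and 5 when profits are areas, and between 2 and 6 for general profits.
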